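\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\mean}{mean}

\title[Large dictionaries under almost sure error constraints]{Large Dictionaries under Almost Sure Error Constraints: Optimal Cost, Optimal Atoms and a Binomial Law for Sparsity}
\author{Claude}
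\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
To learn a dictionary under almost sure error constraints is to minimize the expected $\ell_1$ cost of the codes while reconstructing every signal to within a prescribed threshold. We determine the global optimum of this non-convex problem as the number $K$ of atoms grows. If the directions of the data have a density on a $d$-dimensional manifold, or on a finite union of them, we find the exact coefficient of $K^{-2/d}$ in the optimal cost and the limiting distribution of the optimal atoms. For $d=2$, one hexagonal pattern is optimal for all thresholds at once. In every dimension, the number of atoms required is determined within an absolute constant factor. For data with a density on $\R^n$, the number of atoms in the code of a signal $x$ converges in law to $1+\mathrm{Binomial}(n-1,1-\epsilon/\norm{x})$, whatever the density. For isotropic data, no dictionary of any size gives sparser $\ell_1$ codes on average. Finally, we give explicit weights for which the conventional regularized problem is asymptotically equivalent to the constrained one.
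\end{abstract}

\maketitle

\section{Introduction}
A dictionary is a collection of unit vectors, called atoms, from which signals are assembled by linear combination. Dictionaries are made overcomplete in the hope that more atoms will give cheaper and sparser representations. Since counting the atoms in a representation leads to intractable problems, the count is usually replaced by the $\ell_1$ norm of the coefficients.

Sheriff and Chatterjee \cite{SC} proposed to learn a dictionary $D$ for a random signal $X$ by solving
\begin{equation}\label{eq:intro}
\min_{D}\ \EE\Big[\min\big\{\norm{f}_1:\norm{X-Df}\leq\epsilon(X)\big\}\Big],
\end{equation}
so that the error bound holds for every sample. They contrasted this with the conventional problem
\begin{equation}\label{eq:pen}
\min_{D}\ \EE\Big[\min_f\big(\norm{f}_1+\gamma(X)\norm{X-Df}^2\big)\Big],
\end{equation}
whose weights $\gamma$ cannot in general be deduced from the thresholds $\epsilon$. They gave a min-max reformulation of \eqref{eq:intro}, algorithms, and conditions for stationarity. Because \eqref{eq:intro} is not convex, the basic questions about its solution remain. What is the optimal cost, and where do the optimal atoms lie? How sparse are the resulting codes? Does \eqref{eq:intro} lead to better dictionaries than \eqref{eq:pen}?

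Much of the theory of $\ell_1$ dictionary learning concerns a different question, namely whether a generating dictionary is a local minimizer \cite{GS,GJB,WWY}. In this article we assume no generating dictionary, and we answer the questions above for global minimizers in the limit of many atoms.

The closest earlier results come from quantization and convex geometry. Zador's theorem \cite{Z,GL}, and its version on manifolds \cite{G04}, give the asymptotic error when each signal is replaced by one nearest point. The theorems of Gruber on inscribed polytopes \cite{G93} and of Pag\`es and Wilbertz on dual quantization \cite{PW} treat exact representation by the vertices of a Delaunay simplex. These turn out to be the two ends of a family of local problems generated by \eqref{eq:intro} and indexed by the relative error. Our passage from the local to the global problem follows the scheme of these works. The objective of the local problem has been proposed in its own right for locality-regularized coding \cite{YZG,TTMB}, and its cells are those of Edelsbrunner's mixed complex \cite{E}.

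What makes the intermediate problems tractable is that the integral of a Jacobian does not depend on the fine arrangement of the atoms. We use this three times. It shows that the local cost is a polynomial in the relative error, which solves the planar case. It yields a binomial law for the sparsity. That law in turn gives a lower bound on the cost which exceeds the volume bound by a factor of the order of the mean sparsity, measured in atoms, and which random atoms match up to a constant.

Section \ref{sec:problem} sets up the problem and its local model. Section \ref{sec:results} states and discusses the results, and Section \ref{sec:proofs} contains the proofs.

\section{The dictionary learning problem and its local model}\label{sec:problem}
Let $n\geq2$, let $\Sph$ be the unit sphere of $\R^n$, and let $B[y,r]$ denote a closed ball. We write $\omega_d$ for the volume of the unit ball of $\R^d$.

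\subsection{The encoding problem}
A dictionary is a matrix $D=(d(1)\ \cdots\ d(K))$ with columns in $\Sph$. Shorter atoms are allowed in \cite{SC}, but lengthening an atom never raises the cost. Put
\[
A_D=\{\pm d(1),\dots,\pm d(K)\},\qquad P_D=\conv A_D .
\]
Fix a measurable threshold function $\epsilon\geq0$ and a regularizer $\delta\geq0$. The encoding problem of \cite{SC}, with the $\ell_1$ cost, is
\begin{equation}\label{eq:enc}
\begin{cases}
\ \underset{c,\,f}{\text{minimize}}& c\\
\ \text{subject to}& \norm{f}_1\leq c,\quad \norm{x-Df}\leq\epsilon(x)+\delta c .
\end{cases}
\end{equation}
For $\delta=0$ this is the inner problem of \eqref{eq:intro}. Its value, possibly $+\infty$, is
\[
C_D(x)=\min\{c\geq0:\dist(x,cP_D)\leq\epsilon(x)+\delta c\}.
\]
Let $s_D(x)$ be the least number of nonzero entries in an optimal code $f$.

Signals with $\norm{x}\leq\epsilon(x)$ cost nothing and can be ignored. For the others we write
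\begin{equation}\label{eq:params}
\rho=\norm{x},\quad u=\frac x\rho,\quad c_0=\frac{\rho-\epsilon(x)}{1+\delta},\quad
\sigma=1-\frac{c_0}{\rho},\quad w=\frac{c_0}{2(1+\delta)} .
\end{equation}
Here $c_0\leq C_D(x)$ is the cost when $u$ is itself an atom, and $\sigma\in[0,1[$ is the relative error in that case. If $\delta=0$, then $\sigma=\epsilon(x)/\norm{x}$.

\subsection{The Dictionary Learning Problem (DLP)}
Throughout, $X$ is a random vector with $\EE\norm{X}<\infty$ and $\norm{X}>\epsilon(X)$ almost surely, and $U=X/\norm{X}$. Let
\[
V_K=\inf_{D\in\Sph^K}\EE\,C_D(X),\qquad V_\infty=\EE\,c_0(X).
\]
If $P_D\supset B[0,a]$, then $C_D\leq c_0/a$. Hence $V_K$ decreases to $V_\infty$, and the quantity of interest is the excess $V_K-V_\infty$.

\begin{assumption}\label{ass}
The set $\M=-\M\subset\Sph$ is a finite union of compact $C^1$ submanifolds of dimension $d\geq1$, whose pairwise intersections are null for the $d$-dimensional surface measure $du$. The direction $U$ has a density on $\M$.
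\end{assumption}

This covers every $X$ with a density on $\R^n$, with $d=n-1$. It also covers data with a density on a finite union of $k$-dimensional subspaces, $k\geq2$, with $d=k-1$. Under Assumption \ref{ass}, define finite measures $\mu_u$ on $[0,1]$ by
\[
\int_\M\int\varphi(u,\sigma)\,\mu_u(d\sigma)\,du=\EE\big[w(X)\,\varphi(\pm U,\sigma(X))\big]
\]
for bounded measurable $\varphi$, where the sign is uniform and independent of $X$.

\subsection{The local problem}
Let $y$ be a point and $A$ a discrete set in a Euclidean space. For a finitely supported probability vector $p$ on $A$, put
\[
v=\sum_a p_a\norm{a-y}^2,\qquad \beta=\sum_a p_a(a-y).
\]
For $0<\sigma\leq1$ let $\kappa_\sigma=(1-\sigma)/\sigma$ and
\[
F_\sigma(y,A)=\inf_p\big(v+\kappa_\sigma\norm{\beta}^2\big).
\]
Let $F_0(y,A)$ be the infimum of $v$ subject to $\beta=0$. The objective above equals $(v-\norm\beta^2)+\norm\beta^2/\sigma$, and $v\geq\norm\beta^2$. Therefore
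\begin{equation}\label{eq:mono}
F_1(y,A)=\dist(y,A)^2,\qquad F_{\sigma'}\leq F_\sigma\leq\frac{\sigma'}{\sigma}F_{\sigma'}\quad(0<\sigma\leq\sigma'\leq1).
\end{equation}

A \emph{periodic set} $Y\subset\R^d$ is a finite union of cosets of a full-rank lattice. Its density is its number of points per unit volume. Let $\Fb_\sigma(Y)$ be the mean of the periodic function $F_\sigma(\cdot,Y)$. For a finite measure $\mu$ on $[0,1]$, define
\begin{equation}\label{eq:Q}
Q_d(\mu)=\inf\Big\{\int\Fb_\sigma(Y)\,\mu(d\sigma):\ Y\subset\R^d\text{ periodic of density }1\Big\}.
\end{equation}
We write $Q_d(\sigma)$ when $\mu$ is the unit mass at $\sigma$.

\section{Main results and discussion}\label{sec:results}

\subsection{The optimal cost and the optimal atoms}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and put $\theta=d/(d+2)$. Then
\[
\lim_{K\to\infty}(2K)^{2/d}\,(V_K-V_\infty)=\Z\coloneqq\Big(\int_\M Q_d(\mu_u)^\theta\,du\Big)^{1/\theta}\in\ ]0,\infty[ .
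\]
If $D_K\in\Sph^K$ and $\EE\,C_{D_K}(X)=V_K+o(K^{-2/d})$, then the empirical distribution of the $2K$ signed atoms of $D_K$ converges weakly to the probability measure on $\M$ with density $\Z^{-\theta}Q_d(\mu_u)^\theta$.
\end{theorem}

No regularity of the density or of $\epsilon$ is required, and the ambient dimension does not enter. The next theorem evaluates the constant.

\begin{theorem}\label{thm:const}
Let $\mu$ be a finite measure on $[0,1]$.
\begin{enumerate}
\item[(i)] We have
\[
Q_1(\mu)=\int\frac{2-\sigma}{12}\,\mu(d\sigma),\qquad
Q_2(\mu)=\int\frac{9-3\sigma-\sigma^2}{18\sqrt3}\,\mu(d\sigma).
\]
For every $\mu$, the infimum is attained by $\mathbb Z$ and by the hexagonal lattice, respectively.
\item[(ii)] For every $d\geq1$, with $\bar s(\sigma)=1+(1-\sigma)d$,
\[
\int\Big(\frac{\bar s(\sigma)}{e^2\,\omega_d}\Big)^{2/d}\mu(d\sigma)\ \leq\ Q_d(\mu)\ \leq\ \int\Big(\frac{4\,\bar s(\sigma)}{\omega_d}\Big)^{2/d}\mu(d\sigma).
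\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $X$ be uniform on $\M$, let $\delta=0$, and let $\epsilon\in[0,1[$ be constant. The least $K$ with $V_K\leq(1+\eta)V_\infty$ satisfies
\[
2K\sim\Gamma\cdot\bar s(\epsilon)\cdot\frac{|\M|}{\omega_d(2\eta)^{d/2}}\quad\text{as }\eta\to0,
\qquad\text{where } e^{-2}\leq\Gamma=\Gamma(d,\epsilon)\leq4 .
\]
The last factor is the volume bound for covering $\M$ by balls of radius $\sqrt{2\eta}$. The proof identifies $\bar s$ as the mean number of atoms used in the local problem. For the unit sphere of $\R^3$ we obtain
\[
V_K=(1-\epsilon)\Big(1+\frac{\pi(9-3\epsilon-\epsilon^2)}{18\sqrt3\,K}+o(K^{-1})\Big).
\]
\end{remark}

\begin{remark}
The number $Q_d(1)$ is Zador's constant, and $Q_d(0)$ is the Delone triangulation number of \cite{G93}. Mankiewicz and Sch\"utt \cite{MS} placed $\omega_d^{2/d}Q_d(0)$ between $d/(d+2)$ and $1+O(d^{-1}\log d)$. Part (ii) shows that the logarithm is present and finds its coefficient. By Stirling's formula,
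\[
Q_d(0)=\frac{d+3\log d+O(1)}{2\pi e},\qquad\text{whereas}\qquad Q_d(1)=\frac{d+\log d+O(1)}{2\pi e}.
\]
The lower bound at $\sigma=0$ is an analogue of the covering bound of Coxeter, Few and Rogers \cite{CFR}. We do not determine $Q_d$ exactly for $d\geq3$. That would include the long-standing problem of evaluating $Q_3(1)$; see \cite{AI}.
\end{remark}

\subsection{The sparsity of the codes}
The cost depends on how the atoms are arranged. The limiting sparsity does not.

\begin{theorem}\label{thm:binomial}
Let $X$ have a density on $\R^n$ and let $\epsilon$ be locally Lipschitz. Let $(D_K)$ be any sequence of dictionaries with $\EE\,C_{D_K}(X)\to V_\infty$, for instance optimal ones. Then, for every bounded measurable $\varphi$ and every $0\leq j\leq n-1$,
\[
\EE\big[\varphi(X)\mathbf 1\{s_{D_K}(X)=1+j\}\big]\longrightarrow
\EE\Big[\varphi(X)\binom{n-1}{j}(1-\sigma(X))^j\sigma(X)^{n-1-j}\Big].
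\]
\end{theorem}

For isotropic data, the mean of this law is a lower bound at every dictionary size.

\begin{proposition}\label{prop:floor}
Let $X$ be rotation invariant, let $\epsilon(x)$ depend only on $\norm x$, and let $\delta=0$. Every dictionary $D$ with $C_D(X)<\infty$ almost surely satisfies
\[
\EE\,s_D(X)\ \geq\ 1+(n-1)\,\EE\Big[1-\frac{\epsilon(X)}{\norm X}\Big].
\]
\end{proposition}

When Theorem \ref{thm:binomial} also applies, the right side is the infimum over all dictionaries, and solutions of the DLP attain it in the limit. In this sense, minimizing the $\ell_1$ cost does find the dictionaries with the sparsest $\ell_1$ codes. Those codes are nevertheless dense. With $n=101$ and a relative error of ten percent, they use at least $91$ atoms on average, although in a fine enough dictionary a single atom meets the error constraint.

\subsection{Comparison with the regularized problem}

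\begin{proposition}\label{prop:pen}
Let $\delta=0$, and suppose that $\tau\leq\epsilon(X)/\norm X\leq1-\tau$ almost surely for some $\tau>0$. Let $D_K\in\Sph^K$ minimize \eqref{eq:pen} with $\gamma(x)=1/(2\epsilon(x))$. Then
\[
\EE\,C_{D_K}(X)-V_\infty\leq(1+o(1))\,(V_K-V_\infty).
\]
\end{proposition}

Thus, for large dictionaries, suitable weights are known in advance, and Assumption \ref{ass} is not needed for this. Like Theorems \ref{thm:main} and \ref{thm:binomial}, the statement concerns a fixed source and $K\to\infty$. We claim no rate of convergence.

\section{Proofs}\label{sec:proofs}
Besides standard convex analysis and measure theory, we use three known results.
\begin{enumerate}
\item[(J)] \emph{Weak continuity of minors} \cite[Chapter 8]{D}. Let $O\subset\R^m$ be open, and let $h_k:O\to\R^m$ converge locally uniformly to $h$, with Lipschitz constants that are locally bounded uniformly in $k$. Then each minor of $\nabla h_k$ converges to the same minor of $\nabla h$ when integrated against any compactly supported integrable function. Applying this to $h(ky)/k$ gives a corollary: if $h$ is Lipschitz and $h(y)-My$ is periodic, then $\mean(\det\nabla h)=\det M$.
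\item[(F)] \emph{Fejes T\'oth's moment theorem} \cite{FT}. For a square $R$ and a set $A$ of $k$ points in the plane, $\int_R\dist(y,A)^2dy\geq\frac{5}{18\sqrt3}|R|^2/k$. The constant is the second moment of a regular hexagon of unit area about its centre.
\item[(W)] \emph{Wendel's theorem} \cite{W}. The convex hull of $k$ independent uniform unit vectors in $\R^d$ misses the origin with probability $2^{1-k}\sum_{i<d}\binom{k-1}{i}$.
\end{enumerate}
We also recall that two Lipschitz maps which agree on a measurable set have the same derivative almost everywhere on it.

\subsection{The local problem}
Let $Y\subset\R^d$ be periodic. We omit it from the notation. The function
\[
\Phi(b)=F_0(b)+\norm b^2=\inf\Big\{\sum_a p_a\norm a^2:\sum_a p_aa=b\Big\}
\]
is finite and convex. It equals $\norm a^2$ at each $a\in Y$, and is affine on each cell of the Delaunay subdivision of $Y$. Refine this subdivision to a periodic triangulation with vertex set $Y$, for instance by pulling the vertices of each cell in lexicographic order.

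Minimizing first over those $p$ with barycentre $b$ gives
\begin{equation}\label{eq:moreau}
F_\sigma(y)=\min_b\Big(F_0(b)+\frac{\norm{b-y}^2}{\sigma}\Big).
\end{equation}
For $0<\sigma<1$ this objective is strongly convex. Its minimizer $b$ is characterized by
\begin{equation}\label{eq:opt}
y=(1-\sigma)b+\sigma z\quad\text{for some } z\in\tfrac12\partial\Phi(b).
\end{equation}
The barycentric coordinates of $b$ in the triangulation form an optimal $p$. Since $\partial\Phi$ is monotone, $(b,z)\mapsto y$ is a bi-Lipschitz bijection from the graph of $\frac12\partial\Phi$ onto $\R^d$. This is Minty's parametrization \cite{Mi}.

\begin{lemma}\label{lem:poly}
The function $\sigma\mapsto\Fb_\sigma(Y)$ is a polynomial of degree at most $d$ on $[0,1]$, and its derivative at $1$ is $-\Fb_1(Y)$. Moreover, there is a constant $L_d$ such that
\begin{equation}\label{eq:lip}
|Q_d(\mu)-Q_d(\mu')|\leq L_d\max_{0\leq k\leq d}\Big|\int\sigma^k\,d(\mu-\mu')\Big| .
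\end{equation}
\end{lemma}

\begin{proof}
Parametrize the graph by $\xi=(b+z)/2$ and put $g(\xi)=z-b$. Then $g$ is periodic, and it is $2$-Lipschitz by monotonicity. For $0<\sigma<1$ we have
\[
y=\xi+(\sigma-\tfrac12)g(\xi),\qquad F_\sigma(y)=F_0(b)+\sigma\norm{g(\xi)}^2 .
\]
The map $\xi\mapsto y$ has positive Jacobian and commutes with the periods of $Y$. Hence
\[
\Fb_\sigma=\mean\Big[\big(F_0(\xi-g/2)+\sigma\norm g^2\big)\det\big(I+(\sigma-\tfrac12)\nabla g\big)\Big].
\]
This is a polynomial of degree at most $d+1$, in which the coefficient of $\sigma^{d+1}$ is $\mean(\norm g^2\det\nabla g)$. The map
\[
H(t)=\big(t_1^3/3+t_1(t_2^2+\dots+t_d^2),\,t_2,\dots,t_d\big)
\]
has Jacobian $\norm t^2$. So that coefficient is the mean Jacobian of the periodic map $H\circ g$, which vanishes by (J). The formula extends to $\sigma=0$ by \eqref{eq:moreau} and the uniform continuity of $F_0$, and to $\sigma=1$ by \eqref{eq:mono}.

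Almost every $y$ is interior to the Voronoi cell of some $a\in Y$, and that cell is contained in $\frac12\partial\Phi(a)$. For $\sigma$ near $1$, condition \eqref{eq:opt} then holds with $b=a$, so $F_\sigma(y)=F_1(y)/\sigma$. By \eqref{eq:mono} we always have $0\leq(F_\sigma-F_1)/(1-\sigma)\leq F_1/\sigma$. Dominated convergence gives the derivative at $1$.

In \eqref{eq:Q} we may restrict to sets with $\Fb_1(Y)\leq\Fb_0(\mathbb Z^d)$, since $\mathbb Z^d$ does better than all the others for every $\sigma$. By \eqref{eq:mono}, the corresponding polynomials are uniformly bounded on $[\frac12,1]$. Their coefficients are therefore uniformly bounded, and \eqref{eq:lip} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Let $Y$ have density $1$.

\textsf{Dimensions one and two.} For $d=1$, Lemma \ref{lem:poly} gives $\Fb_\sigma=(2-\sigma)\Fb_1$. A gap of length $\ell$ contributes $\ell^3/12$ to the integral of $F_1$. By convexity $\Fb_1\geq1/12$, with equality for $\mathbb Z$.

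For $d=2$, a quadratic is determined by its values at $0$ and $1$ and its derivative at $1$. So the lemma gives
\begin{equation}\label{eq:planar}
\Fb_\sigma=(1-\sigma)^2\,\Fb_0+\sigma(3-2\sigma)\,\Fb_1 ,
\end{equation}
and both coefficients are nonnegative. Applying (F) to large squares gives $\Fb_1\geq5/(18\sqrt3)$. On a Delaunay triangle $T$ with sides $\ell_{ij}$ we have $F_0=\sum_{i<j}p_ip_j\ell_{ij}^2$ in barycentric coordinates. Weitzenb\"ock's inequality $\sum\ell_{ij}^2\geq4\sqrt3|T|$ then gives
\[
\int_TF_0=\frac{|T|}{12}\sum_{i<j}\ell_{ij}^2\geq\frac{|T|^2}{\sqrt3}.
\]
Summing angles shows that there are two triangles per point. So the mean area is $\frac12$, and $\Fb_0\geq1/(2\sqrt3)$ by convexity. The hexagonal lattice attains both bounds. Substitution in \eqref{eq:planar} proves (i).

\textsf{The lower bound in (ii).} By continuity we may take $0<\sigma<1$. Let $b(y)$ be the minimizer in \eqref{eq:moreau}. Let $p_a(y)$ be its barycentric coordinates, and $j(y)$ the dimension of the relatively open simplex that contains it. We regard $y$ as uniform on a period cell.

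On a relatively open simplex $T$, the function $\Phi$ is affine. So $\frac12\partial\Phi$ is a fixed set $T^*$ there, lying in an affine subspace orthogonal to $T$. By \eqref{eq:opt},
\[
\{y:b(y)\in T\}=(1-\sigma)T+\sigma T^* .
\]
This is an orthogonal product. If it has positive volume, then on it $b(y)$ is uniform in $T$, and $(1-\sigma)\nabla b$ is almost everywhere an orthogonal projection of rank $\dim T$. Since $b(y)-y$ is periodic, (J) gives
\[
\mean\Big(1+\frac t{1-\sigma}\Big)^{j}=\mean\det(I+t\nabla b)=(1+t)^d\qquad(t\in\R).
\]
Thus $j$ has the law $\mathrm{Binomial}(d,1-\sigma)$.

For a uniform point of a $j$-simplex, the mean of $\sum_ap_a^2$ is $2/(j+2)$. Also
\[
\mean\frac1{j+1}=\frac{1-\sigma^{d+1}}{(d+1)(1-\sigma)}\leq\frac1{(1-\sigma)d}.
\]
Applying the increasing concave function $t\mapsto t/(1+t)$, we get $\mean\sum_ap_a^2\leq2/\bar s(\sigma)$.

Let $q(\xi)$ be the average of $p_a(a+\xi)$ over the points $a$ of one period cell. Unfolding the integrals, and using convexity in the second one, gives
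\[
\int_{\R^d}q=1,\qquad\int_{\R^d}q^2\leq\frac2{\bar s(\sigma)},\qquad\int_{\R^d}\norm\xi^2q(\xi)\,d\xi\leq\Fb_\sigma .
\]
Put $R^2=(1+4/d)\Fb_\sigma$. By the Cauchy--Schwarz inequality,
\[
\frac4{d+4}\leq\int q(\xi)\Big(1-\frac{\norm\xi^2}{R^2}\Big)_+d\xi
\leq\Big(\frac2{\bar s(\sigma)}\cdot\frac{8\,\omega_dR^d}{(d+2)(d+4)}\Big)^{1/2}.
\]
Therefore
\[
\omega_d\,\Fb_\sigma^{\,d/2}\geq\frac{d+2}{d+4}\Big(1+\frac4d\Big)^{-d/2}\bar s(\sigma)\geq e^{-2}\,\bar s(\sigma).
\]
For the last step, the inequality $\log(1+t)\leq\frac{t(2+t)}{2(1+t)}$, valid for $t\geq0$, gives $\frac d2\log(1+\frac4d)\leq2-\frac4{d+4}$, while $\log\frac{d+4}{d+2}\leq\frac4{d+4}$.

\textsf{The upper bound in (ii).} By (i) we may assume $d\geq2$. For an integer $\ell$, take $M=\ell^d$ independent uniform points in $[-\ell/2,\ell/2]^d$, and extend them periodically to a set $Y$. By translation invariance, $\EE\,\Fb_\sigma(Y)=\EE\,F_\sigma(0,Y)$.

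Couple $Y$ with $M$ independent uniform points in the centred ball of volume $M$, so that the two sets agree inside $B[0,\ell/2]$. List the latter points by increasing norm $r_1<\dots<r_M$. Their directions are independent, uniform, and independent of the norms; extend them to an infinite independent sequence. For each fixed $k\leq M$ we have $\EE[\omega_dr_k^d]=kM/(M+1)\leq k$.

If $\sigma\geq\frac12$, put equal weights on the first $k=\max(1,\lceil\kappa_\sigma d/2\rceil)\leq\bar s(\sigma)$ points. The cross terms in $\norm\beta^2$ have mean zero. So, by Jensen's inequality, the expected objective is at most
\[
(1+\kappa_\sigma/k)\,\EE\,r_k^2\leq\big(e\,\bar s(\sigma)/\omega_d\big)^{2/d}.
\]

If $\sigma<\frac12$, let $k$ be the first index at which the convex hull of the directions contains $0$. By (W), $k-1$ has the law of the waiting time for $d$ heads with a fair coin, so $\EE k=2d+1\leq4\bar s(\sigma)$. When $k\leq M$, there are weights on the first $k$ points with $\beta=0$ and $v\leq r_k^2$. As $k$ is independent of the norms, Jensen's inequality gives $\EE[r_k^2;\,k\leq M]\leq(4\bar s(\sigma)/\omega_d)^{2/d}$.

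In both cases, the probability that $B[0,\ell/2]$ contains fewer than $k$ points is exponentially small in $M$, uniformly in $\sigma$. On that event we use $F_\sigma(0,Y)\leq d\ell^2$. Integrating against $\mu$ and letting $\ell\to\infty$ completes the proof.
\end{proof}

\subsection{From the local problem to the DLP}
Fix $D$ and $x$, with the notation \eqref{eq:params}. Write $F_\sigma=F_\sigma(u,A_D)$ and $\Delta=C_D(x)-c_0$. The atoms are unit vectors, so $\ip\beta u=-v/2$ for every $p$. For $c,t>0$ it follows that
\[
\norm{(c+t)u-c(u+\beta)}^2=t^2+ct\,v+c^2\norm\beta^2 .
\]
Minimizing over $p$ gives the exact formula
\begin{equation}\label{eq:exact}
\dist\big((c+t)u,\,cP_D\big)-t=\frac{c\,F_{\sigma'}}{1+\sqrt{1+\kappa_{\sigma'}F_{\sigma'}}},\qquad\sigma'=\frac t{c+t}.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $0<\tau\leq\frac12$, let $r>0$ be small enough in terms of $\tau$, and suppose that $\dist(u,A_D)\leq r$.
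\begin{enumerate}
\item[(i)] We have $\Delta\geq(1-\tau)\,wF_{\max(\sigma,\tau)}$.
\item[(ii)] If $\sigma\geq\tau$, then $\Delta\leq(1+\tau)\,wF_\sigma$.
\item[(iii)] If every point of $\Sph\cap B[u,3r]$ is within $r$ of $A_D$, then $\Delta\leq(1+\tau)\,w\,(F_\tau+128\tau r^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mono}, $F_{\sigma'}\leq r^2/\tau$ for all $\sigma'\geq\tau$. Note also that
\begin{equation}\label{eq:slack}
\epsilon(x)+\delta c=\rho-c+(1+\delta)(c-c_0).
\end{equation}

(i) Assume $\Delta<\infty$, and choose $t\geq\rho-c_0$ with $t/(c_0+t)=\max(\sigma,\tau)$. The function $\dist(x,cP_D)$ is $1$-Lipschitz in each of $x$ and $c$. Together with \eqref{eq:slack} at $c=C_D(x)$, this gives $\dist((c_0+t)u,c_0P_D)\leq t+(1+\delta)\Delta$. Now apply \eqref{eq:exact}.

(ii) Let $c=c_0(1+\zeta)$ with $\zeta=(1+\tau)F_\sigma/(2+2\delta)\leq r^2/\tau$. Then $1-c/\rho\geq\sigma-\zeta>0$. By \eqref{eq:exact} and \eqref{eq:mono}, for small $r$,
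\[
\dist(x,cP_D)-(\rho-c)\leq\frac{c_0(1+\zeta)}2\cdot\frac{\sigma}{\sigma-\zeta}\,F_\sigma\leq(1+\delta)c_0\zeta .
\]
So $c$ is feasible by \eqref{eq:slack}, and $\Delta\leq c_0\zeta$.

(iii) Let $\Pi$ be the orthogonal projection onto $u^\perp$. For each unit vector $\xi\perp u$, the point $\sqrt{1-4r^2}\,u+2r\xi$ lies in $\Sph\cap B[u,3r]$. So some $a\in A_D\cap B[u,4r]$ has $\ip a\xi\geq r$. Hence $\Pi\conv(A_D\cap B[u,4r])$ contains the centred ball of radius $r$ in $u^\perp$.

Let $p$ attain $F_\tau$. If $\Pi\beta\neq0$, choose weights $q$ on $A_D\cap B[u,4r]$ whose barycentre projects to $-r\Pi\beta/\norm{\Pi\beta}$. Replace $p$ by $(p+tq)/(1+t)$, where $t=\norm{\Pi\beta}/r$. The barycentre is now $(1-v'/2)u$, where
\[
v'\leq v+16r\norm\beta\leq v+\kappa_\tau\norm\beta^2+64r^2/\kappa_\tau\leq F_\tau+128\tau r^2 .
\]
Thus $c=(\rho-\epsilon(x))/(1+\delta-v'/2)$ is feasible, and $\Delta\leq wv'/(1-v'/2)$.
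\end{proof}

\begin{lemma}\label{lem:local}
Fix $\tau,\varrho>0$. Uniformly in $y$, $A$ and $\sigma\geq\tau$,
\[
F_\sigma(y,A\cap B[y,\varrho])\leq(1+o(1))\,F_\sigma(y,A)\quad\text{as }F_\sigma(y,A)\to0 .
\]
\end{lemma}

\begin{proof}
For any $p$, the points outside $B[y,\varrho]$ carry mass at most $v/\varrho^2$. Their contribution to $\beta$ has norm at most $v/\varrho$. Deleting them and renormalizing gives an objective of at most
\[
(1-v/\varrho^2)^{-2}\big(v+\kappa_\sigma(\norm\beta+v/\varrho)^2\big).
\]
Since $\norm\beta\leq\sqrt v$ and $\kappa_\sigma\leq1/\tau$, this is $(1+O(\sqrt v))(v+\kappa_\sigma\norm\beta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The function $u\mapsto Q_d(\mu_u)$ is measurable by \eqref{eq:lip}, and $0<\Z<\infty$ by Theorem \ref{thm:const}(ii). Put $N=2K$. We fix a small $\tau>0$, let $K\to\infty$, and finally let $\tau\to0$.

\textsf{Step 1: discretization.} Let $r=\tau^{-1/4}N^{-1/d}$. Choose a symmetric set $B_r\subset\Sph$ such that every unit vector within $3r$ of $\M$ is within $r$ of $B_r$. This can be done with at most $C_0r^{-d}=C_0\tau^{d/4}N$ points, where $C_0$ depends only on $\M$ and $n$. Whenever $A\supset B_r$,
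\begin{equation}\label{eq:sup}
N^{2/d}F_\sigma(u,A)\leq\tau^{-3/2}\qquad(u\in\M,\ \sigma\geq\tau).
\end{equation}

Take a finite grid from $\tau$ to $1$ whose consecutive ratios are at most $1+\tau$. Round each $\sigma\in[0,1]$ up to the grid, and let $\mu_u^+$ be the image of $\mu_u$. Rounding moves $\sigma$ by at most $\tau$. By \eqref{eq:mono}, it lowers $F_{\max(\sigma,\tau)}$ by a factor of at most $1+\tau$.

A \emph{patch} is a subset $\Omega=\{y+\chi(y):y\in R\}$ of $\M$ of diameter at most $\tau$. Here $R$ is a closed cube in an affine $d$-plane, and $\chi$ is $\tau$-Lipschitz with values orthogonal to that plane. The area element of a patch lies between $1$ and $(1+\tau)^d$. By Vitali's covering theorem, finitely many disjoint and arbitrarily small patches cover $\M$ up to arbitrarily small measure. They can be taken in antipodal pairs, by covering one side of a hyperplane through $0$ that meets $\M$ in a null set.

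The map $u\mapsto\mu_u^+$ is even and integrable, with values in a finite-dimensional cone. Approximate it first by an even continuous map, and then by constants on patches. This gives disjoint patches $\Omega_i$ over cubes $R_i$, and an even map $\bar\mu_u$, equal to some $\mu_i\neq0$ on $\Omega_i$ and to $0$ elsewhere, with
\[
\int_\M\norm{\mu_u^+-\bar\mu_u}_{\mathrm{TV}}\,du\leq\tau^2 .
\]
By \eqref{eq:lip} and H\"older's inequality,
\begin{equation}\label{eq:L1}
Q_d(\bar\mu_u)^\theta\longrightarrow Q_d(\mu_u)^\theta\quad\text{in }L^1(\M)\text{ as }\tau\to0 .
\end{equation}
Define
\[
G(A)=N^{2/d}\sum_i\int_{\Omega_i}\int F_\sigma(u,A)\,\mu_i(d\sigma)\,du .
\]
If $K$ is large and $A_D\supset B_r$, then Lemma \ref{lem:compare} and \eqref{eq:sup} give
\begin{equation}\label{eq:sandwich}
(1-\tau)G(A_D)-\sqrt\tau\leq N^{2/d}\big(\EE\,C_D(X)-V_\infty\big)\leq(1+\tau)^2\big(G(A_D)+C_1\sqrt\tau\big),
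\end{equation}
where $C_1=1+128\,\EE\,w(X)$.

\textsf{Step 2: the upper bound.} Put $I_\tau=\int_\M Q_d(\bar\mu_u)^\theta du$ and
\[
g_i=(1-2C_0\tau^{d/4})\,Q_d(\mu_i)^\theta/I_\tau .
\]
Choose a periodic set of density $1$ that is within a factor $1+\tau$ of the infimum $Q_d(\mu_i)$. Scale it to density $Ng_i$, intersect it with $R_i$, and lift the points to $\Omega_i$. Make antipodal choices on antipodal patches, and add $B_r$. For large $K$, the resulting symmetric set has at most $N$ points. It is therefore $A_D$ for some $D\in\Sph^K$.

Lifting raises each of $v$ and $\norm\beta^2$ by at most $\tau^2v$. For $\sigma\geq\tau$, it thus raises $F_\sigma$ by a factor of at most $1+\tau$. By Lemma \ref{lem:local}, intersecting with $R_i$ costs a factor $1+o(1)$ at distance more than $\varrho$ from the boundary of $R_i$. By \eqref{eq:sup}, the contribution of the remaining boundary layers tends to $0$ with $\varrho$, uniformly in $K$. Hence
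\[
\limsup_KG(A_D)\leq(1+\tau)^{d+2}\sum_i|\Omega_i|\,Q_d(\mu_i)\,g_i^{-2/d}
=\frac{(1+\tau)^{d+2}\,I_\tau^{1/\theta}}{(1-2C_0\tau^{d/4})^{2/d}} .
\]
Letting $\tau\to0$ and using \eqref{eq:L1} and \eqref{eq:sandwich} gives $\limsup_KN^{2/d}(V_K-V_\infty)\leq\Z$.

\textsf{Step 3: the lower bound.} Let $D_K\in\Sph^K$ be arbitrary, and let $\nu_K$ be the empirical distribution of its signed atoms. We claim that, for every continuous $\lambda>0$ on $\Sph$,
\begin{multline}\label{eq:lower}
\liminf_K\Big[\theta N^{2/d}\big(\EE\,C_{D_K}(X)-V_\infty\big)+(1-\theta)\int\lambda\,d\nu_K\Big]\\
\geq\int_\M Q_d(\mu_u)^\theta\lambda(u)^{1-\theta}\,du .
\end{multline}
Enlarge the set of signed atoms to $A=A_{D_K}\cup B_r$, which can only lower the cost. Choose $\varrho\leq\tau$ so that the closed $\varrho$-neighbourhoods of the patches are disjoint. Let the $i$th neighbourhood contain $Ng_i|R_i|$ points of $A$, and let $\lambda_i$ be the minimum of $\lambda$ on it. Then
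\[
\int\lambda\,d\nu_K\geq\sum_i\lambda_ig_i|R_i|-C_0\tau^{d/4}\max\lambda .
\]

By \eqref{eq:sup} and Lemma \ref{lem:local}, on $\Omega_i$ we may use only those points, at the price of a factor $1+o(1)$. Project them and $u$ orthogonally onto the plane of $R_i$. This increases neither $v$ nor $\norm\beta$. Extend the projected points periodically, with period cell $R_i$. This does not increase $F_\sigma$, and gives a periodic set of density at most $Ng_i$. By \eqref{eq:Q} and scaling,
\[
G(A)\geq(1-o(1))\sum_i|R_i|\,Q_d(\mu_i)\,g_i^{-2/d}.
\]
The weighted inequality of arithmetic and geometric means gives
\[
\theta\,Q_d(\mu_i)g_i^{-2/d}+(1-\theta)\lambda_ig_i\geq Q_d(\mu_i)^\theta\lambda_i^{1-\theta}.
\]
Multiply by $|R_i|$, sum over $i$, and use \eqref{eq:sandwich}. Letting $\tau\to0$, we obtain \eqref{eq:lower} from \eqref{eq:L1} and the uniform continuity of $\lambda$.

\textsf{Step 4: conclusion.} With $\lambda\equiv\Z$, inequality \eqref{eq:lower} gives $\liminf_KN^{2/d}(V_K-V_\infty)\geq\Z$. This proves the first assertion.

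Now let $D_K$ be as in the theorem, and let $\nu$ be a weak limit point of $(\nu_K)$. For continuous $\varphi$ and small $|t|$, take $\lambda=\Z(1+t\varphi)$ in \eqref{eq:lower}. We get
\[
1+(1-\theta)\,t\int\varphi\,d\nu\geq\Z^{-\theta}\int_\M Q_d(\mu_u)^\theta(1+t\varphi(u))^{1-\theta}\,du .
\]
Equality holds at $t=0$, so the derivatives at $0$ agree. Thus $\int\varphi\,d\nu=\Z^{-\theta}\int_\M\varphi\,Q_d(\mu_u)^\theta du$, which identifies $\nu$.
\end{proof}

\subsection{Sparsity}
Suppose that $D$ spans $\R^n$ and $\norm x>\epsilon(x)$, and put $c=C_D(x)$. By the minimality of $c$, we have $\dist(x,cP_D)=\epsilon(x)+\delta c$. Every optimal code therefore reconstructs $c\,b(x)$, where $b(x)$ is the point of $P_D$ nearest to $x/c$. This point lies on the boundary of $P_D$.

Consequently, $s_D(x)$ is the least size of a set $S\subset A_D$ with $b(x)\in\conv S$, and $s_D(x)\leq n$. A smallest such $S$ is affinely independent, and $b(x)$ lies in the relative interior of $\conv S$. So $b(x)$ is also the point nearest to $x/c$ in the affine hull of $S$. That is,
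\begin{equation}\label{eq:face}
b(x)=o_S+\Pi_S\,x/C_D(x).
\end{equation}
Here $o_S$ is the point of that affine hull nearest to $0$, and $\Pi_S$ is the orthogonal projection, of rank $s_D(x)-1$, onto its direction space. Only finitely many sets $S$ occur.

The next proof is close in spirit to the weak continuity of curvature measures \cite[Chapter 4]{S}.

\begin{proof}[Proof of Theorem \ref{thm:binomial}]
The claimed limit does not depend on the sequence. So we may pass to a subsequence along which $P_{D_K}$ converges in Hausdorff distance to a symmetric convex set $P\subset B[0,1]$.

Let $h_K$ be the support function of $P_{D_K}$. Taking the inner product of the residual with $u$ gives $C_{D_K}(x)\geq(\rho-\epsilon(x))/(\delta+h_K(u))$. By Fatou's lemma, the support function of $P$ equals $1$ at $U$ almost surely. Hence $U\in P$ almost surely. Since $U$ has a density, $P$ has interior points.

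It follows that $P_{D_K}\supset B[0,a]$ for some $a>0$ and all large $K$, and that
\[
(1-o(1))P\subset P_{D_K}\subset(1+o(1))P .
\]
The first inclusion makes the value of \eqref{eq:enc} a $(1/a)$-Lipschitz function of each of the signal and the threshold. The second makes it converge locally uniformly to the value defined with $P$.

Let $O=\{x:\norm x>\epsilon(x)\}$, an open set on which $C_{D_K}\geq c_0>0$. The maps $b_K$ associated with $D_K$ satisfy the hypotheses of (J) on $O$. Their limit $b_\infty$ is the same map defined with $P$. The set $Z=\{x\in O:u\in P\}$ carries the law of $X$. On it, the limiting cost is $c_0$ and $b_\infty(x)=u$. Hence
\begin{equation}\label{eq:limitgrad}
\nabla b_\infty=(I-uu^\top)/\rho\quad\text{almost everywhere on }Z .
\end{equation}
On the other hand, with $S=S_K(x)$ as in \eqref{eq:face}, we have almost everywhere
\begin{equation}\label{eq:grad}
C_{D_K}\nabla b_K=\Pi_S-(\Pi_Sx)\,(\nabla C_{D_K})^\top/C_{D_K}.
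\end{equation}

We claim that $\Pi_Sx\to0$ for almost every $x\in Z$. Let $\xi_K$ be an outer unit normal of $P_{D_K}$ at $b_K(x)$, so that $\Pi_S\xi_K=0$. Any limit point $\xi$ of $(\xi_K)$ is an outer normal of $P$ at $u$. If $\xi\neq u$, then the cap $\{y\in\Sph:\ip y\xi>\ip u\xi\}$ misses $P$ and has density at least $\frac12$ at $u$. This is impossible when $u$ is a density point of $P\cap\Sph$. For such $u$ we get $\Pi_Su=\Pi_S(u-\xi_K)\to0$, which proves the claim.

Let $m_k$ denote the sum of the principal $k\times k$ minors of a matrix. By \eqref{eq:grad} and the claim,
\[
c_0^k\,m_k(\nabla b_K)-\binom{s_{D_K}-1}{k}\longrightarrow0
\]
almost everywhere on $Z$, and boundedly on compact subsets of $O$. By (J) and \eqref{eq:limitgrad},
\[
\EE\Big[\varphi(X)\binom{s_{D_K}(X)-1}{k}\Big]\longrightarrow\EE\Big[\varphi(X)\binom{n-1}{k}(1-\sigma(X))^k\Big]
\]
for bounded $\varphi$ with compact support in $O$. Since $s_{D_K}\leq n$, this extends to all bounded $\varphi$. The numbers $\binom{n-1}k(1-\sigma)^k$ are the binomial moments of $\mathrm{Binomial}(n-1,1-\sigma)$. The functions $j\mapsto\binom jk$, $0\leq k\leq n-1$, span all functions on $\{0,\dots,n-1\}$, so the theorem follows.
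\end{proof}

The following argument adapts to \eqref{eq:enc} the relation between sparsity and divergence that is known for the Lasso \cite{ZHT}.

\begin{proof}[Proof of Proposition \ref{prop:floor}]
After conditioning on $\norm X$ and scaling, $X$ is uniform on $\Sph$ and $\epsilon\in[0,1[$ is constant. The dictionary must span $\R^n$, since otherwise an open set of directions is infeasible. If $\epsilon=0$, then $s_D=n$ almost everywhere. So let $\epsilon>0$.

Write $\hat x=C_D(x)b(x)$ and $z=x-\hat x$. The function $\dist(x,cP_D)^2$ is $C^1$ for $c>0$. At $c=C_D(x)$, its derivatives are $2z$ in $x$ and $-2\ip zb<0$ in $c$. By the implicit function theorem, $\nabla C_D=z/\ip zb$.

On the part of $\Sph$ where \eqref{eq:face} holds with a given $S$, we have $\hat x=\Pi_Sx+m$, where $m=C_D(x)o_S$. Moreover $u=\Pi_Su+m+z$, with $\Pi_Sm=\Pi_Sz=0$ and $\ip mz>0$. Almost everywhere there, the tangential divergence of the Lipschitz map $\hat x$ is
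\begin{align*}
\operatorname{tr}\Big[(I-uu^\top)\Big(\Pi_S+\frac{mz^\top}{\ip mz}\Big)\Big]
&=s_D-1+\norm{m+z}^2-\frac{\ip m{m+z}\ip z{m+z}}{\ip mz}\\
&=s_D-1-\frac{\norm m^2\norm z^2-\ip mz^2}{\ip mz}\ \leq\ s_D-1 .
\end{align*}
By the divergence theorem on $\Sph$, the mean of the left side is $(n-1)\EE\ip{\hat x(U)}U$. Since $\ip{\hat x}u=1-\ip zu\geq1-\epsilon$, the result follows.
\end{proof}

\subsection{The regularized problem}

\begin{proof}[Proof of Proposition \ref{prop:pen}]
Write $\epsilon=\epsilon(x)$. Let $L_D(x)$ be the inner minimum in \eqref{eq:pen} minus $c_0+\epsilon/2$, so that $D_K$ minimizes $\EE\,L_D(X)$. Using an optimal code of \eqref{eq:enc} shows that $L_D\leq C_D-c_0$. Therefore
\begin{equation}\label{eq:weak}
\EE\,L_{D_K}(X)\leq V_K-V_\infty\longrightarrow0 .
\end{equation}

The function $\psi(c)=\dist(x,cP_D)-(\rho-c)$ is nonnegative and nondecreasing. Completing the square gives
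\[
L_D(x)=\min_{c\geq0}\Big(\psi(c)+\frac{(\psi(c)+c_0-c)^2}{2\epsilon}\Big).
\]
Fix $0<\eta<\tau$ and put $\sigma'=\sigma+\eta(1-\sigma)$. For $c\leq(1-\eta)c_0$, the second term is at least $\eta^2\tau w$. For larger $c$, the first term is at least $\psi((1-\eta)c_0)$. By \eqref{eq:exact},
\begin{equation}\label{eq:penlow}
L_D(x)\geq w\min\Big\{\eta^2\tau,\ \frac{2(1-\eta)F_{\sigma'}}{1+\sqrt{1+F_{\sigma'}/\tau}}\Big\}.
\end{equation}

Since $F_{\sigma'}\geq\dist(u,A_D)^2$, relations \eqref{eq:weak} and \eqref{eq:penlow} force $\dist(U,A_{D_K})\to0$ in probability. Distance functions are $1$-Lipschitz, so this convergence is uniform on the compact support of $U$.

By \eqref{eq:mono}, $F_\sigma\leq(1+\eta/\tau)F_{\sigma'}$, and both tend to $0$ uniformly on that support. Combine \eqref{eq:penlow} with Lemma \ref{lem:compare}(ii), applied with $\eta$ in place of $\tau$. Almost surely, with a deterministic $o(1)$,
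\[
C_{D_K}(X)-c_0(X)\leq(1+o(1))\,\frac{(1+\eta)(1+\eta/\tau)}{1-\eta}\,L_{D_K}(X).
\]
Take expectations, use \eqref{eq:weak}, and let $\eta\to0$.
\end{proof}

\end{document}
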